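\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqs}{\mathbb{F}_{q^s}}
\newcommand{\Cpir}{C_{\mathsf{PIR}}}
\newcommand{\env}{\breve{\varphi}}
\DeclareMathOperator{\rk}{rk}

\title{The Asymptotic Capacity of Private Information Retrieval over Random Linear Networks that Mix the Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A user wants to retrieve one of $m$ files from $n$ servers without revealing its index to any $t$ of them. The files are stored with an $[n,k]$ Reed--Solomon code, and the queries are delivered reliably in one round. The responses cross a common network whose honest relays forward random $\Fq$-linear combinations, so packets of different servers are added together. For every error-free network of this kind, the capacity of private information retrieval (PIR) is determined up to an additive term $O(1/m+1/\log q)$, the other parameters being fixed. If $\varphi(u)$ is the smallest expected rank left in the network when $u$ servers are removed, then the capacity is the value at $k+t-1$ of the lower convex envelope of $\varphi$. The converse covers nonlinear schemes, all packet lengths and all linear maximum distance separable storage codes. It rests on an entropy form of the finite field Kakeya theorem. On a fixed graph, as $m,q\to\infty$, random linear network coding therefore gains nothing over routing for PIR, and it can lose a factor $k+t$ compared with known coefficients. For worst-case errors and erasures on the downlink, upper and lower bounds are given for every network. They agree, up to the same additive term, when the network is symmetric in the servers.
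\end{abstract}

\section{Introduction}

The files that a person downloads say much about that person. Private information retrieval (PIR), introduced in \cite{chor}, lets a user fetch a file from several servers while keeping its index secret. When the files are large the download dominates the cost, and the best possible download rate is called the PIR capacity.

The capacity was found for replicated storage in \cite{sj1}, for $t$ colluding servers in \cite{sj2}, and for non-colluding servers using an $[n,k]$ maximum distance separable (MDS) code in \cite{bu}. For Reed--Solomon (RS) storage with collusion, the star product scheme \cite{fghk} has rate $1-(k+t-1)/n$. It was extended to erroneous and missing responses in \cite{tgkfh}. These rates were conjectured to be optimal for many files, and converses for restricted classes of linear schemes appear in \cite{hflh,sz}. In all of these works, each server has its own link to the user.

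Tajeddine, Wachter-Zeh and Hollanti \cite{twh} proposed to replace the links by a network that performs random linear network coding (RLNC) \cite{ho,kk}. Mart\'inez-Pe\~nas \cite{mp} obtained their error-free rate over smaller fields. Both papers give constructions, and in both the overall transfer matrix is block diagonal: packets of different servers never meet. In a general network the servers share relays and bottlenecks, and the relays add their packets together.

Such mixing could be very useful for PIR. A user typically needs only a few linear combinations of the responses, and the rest of the download is interference that serves to hide the index. If the interference cancels or overlaps inside the network, it takes up less of a bottleneck. Banawan and Ulukus \cite{noisy} showed that privacy costs nothing over a channel that simply adds the responses, and left general multiple access channels open. Related gains are known for Gaussian channels whose coefficients the user knows \cite{sc,ec}. In RLNC, however, the coefficients are drawn after the queries have been sent. Ignorance of the coefficients does not by itself rule out a gain, as Example~\ref{ex:sub} will show.

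In the present work, we find the capacity under RLNC for many files and a large field. We consider one round of queries that reach the servers unchanged. As in \cite{twh}, the relays do not collude. Let $\varphi(u)$ be the smallest expected rank of the network after $u$ servers are removed. The cut-set bound on the rate is $\varphi(k+t-1)$. The capacity turns out to be $\env(k+t-1)$, where $\env$ is the lower convex envelope of $\varphi$.

The main difficulty is the converse. A relay uses one coefficient for a whole packet, and the servers may code nonlinearly across arbitrarily long packets. Interference that stays small for most coefficients then amounts to a small set containing many lines, so we are led to the finite field Kakeya problem \cite{dvir,dkss}. The connection between that problem and random linear combinations comes from the theory of mergers \cite{dw}. In wireless networks, the aligned image set bounds of \cite{dj} play a similar role.

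\emph{Contributions:} In the model just described, we prove the following.
\begin{itemize}
\item For RS storage and every error-free random linear network, the PIR capacity is $\env(k+t-1)+O(1/m+1/\log q)$ (Theorem~\ref{th:main}). The converse holds for all one-round schemes and all linear MDS storage codes, including Gabidulin codes. To the best of our knowledge, no such result has been published for networks of arbitrary topology.
\item With worst-case errors and erasures on the downlink, we give bounds for every network (Theorems~\ref{th:ach} and~\ref{th:conv}). They determine the capacity to the same accuracy for symmetric networks (Theorem~\ref{th:err}).
\item The key step is a bound on how much a random linear combination of the shares can reveal in an arbitrary secret sharing scheme (Theorem~\ref{th:mix}).
\end{itemize}

\section{Preliminaries}

\subsection{Notation}

The main symbols are listed below.
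\begin{center}
\begin{tabular}{|c|l|}
\hline
$m,\ \beta$ & Number of files, number of stripes per file\\\hline
$n,\ k$ & Number of servers, dimension of the storage code\\\hline
$t,\ \sigma$ & Number of colluding servers, $\sigma=k+t-1$\\\hline
$\rho,\ c$ & Packets per shot sent by one server, and received by the user\\\hline
$L,\ T$ & Packet length, number of shots\\\hline
$\epsilon,\ \tau,\ \Delta$ & Errors and erasures per shot, $\Delta=2\epsilon+\tau$\\\hline
$X^f$ & Requested file\\\hline
$Y_j,\ Q_j,\ R_j$ & Content, query and response of server $j$\\\hline
\end{tabular}
\end{center}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. A set used as a subscript collects the corresponding variables or matrix blocks. All random variables take finitely many values, and entropies are in base $q$.

We will use the following facts about multiplicities, which are defined by Hasse derivatives.

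\begin{proposition}[\cite{dkss}]\label{prop:mult}
For polynomials in $D$ variables over $\Fq$ the following hold.
\begin{enumerate}
\item If $\mathcal B\subseteq\Fq^D$ and $|\mathcal B|\binom{M+D-1}{D}<\binom{d+D}{D}$, then some nonzero polynomial of degree at most $d$ has multiplicity at least $M$ at every point of $\mathcal B$.
\item A derivative of order $i$ lowers each multiplicity by at most $i$. The multiplicity of $P(u+zv)$ at $z=h$ is at least that of $P$ at $u+hv$.
\item The multiplicities of a nonzero polynomial of degree at most $d$ at the points of $\Fq^D$ sum to at most $dq^{D-1}$.
\end{enumerate}
\end{proposition}

\subsection{System Model}

The files $X^1,\dots,X^m$ are independent and uniform in $\Fqs^{\beta\times k}$. Each row, called a stripe, is encoded with a linear $[n,k]$ MDS code over $\Fqs$. Server $j$ stores the $j$th coded column $Y_j^i$ of each file $X^i$, and $Y_j=(Y_j^1,\dots,Y_j^m)$. For RS storage, a stripe is a polynomial of degree less than $k$ and server $j$ holds its value at $\alpha_j$, where $\alpha_1,\dots,\alpha_n\in\Fqs$ are distinct. Up to $t\ge1$ servers collude. We assume $k+t\le n$ throughout, so that $\sigma<n$.

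\subsection{Random Linear Network Coding}

In one use of the network, called a shot, server $j$ sends the rows of a matrix $R_j\in\Fq^{\rho\times L}$. The user receives
\begin{equation}\label{eq:channel}
B\sum_{j=1}^n A_jR_j+E\ \in\Fq^{c\times L}.
\end{equation}
The transfer matrix $A=(A_1|\cdots|A_n)$, with $A_j\in\Fq^{c\times\rho}$, is drawn afresh in each shot, independently of everything else. Its distribution is known, but its value is not. The matrices $B\in\Fq^{c\times c}$ and $E$ describe erasures and errors. They are arbitrary subject to $\rk B\ge c-\tau$ and $\rk E\le\epsilon$. The network is \emph{error-free} if $\epsilon=\tau=0$. A superscript $(i)$ refers to shot $i$.

\begin{definition}\label{def:rln}
The channel \eqref{eq:channel} is a \emph{random linear network} if the distribution of $A$ does not change when any one block $A_j$ is multiplied by a nonzero element of $\Fq$.
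\end{definition}

RLNC on any acyclic graph has this property. Indeed, the packets of server $j$ enter the network with uniform coefficients, and multiplying these coefficients by $h\neq0$ multiplies $A_j$ by $h$. The graph may itself be random, so random packet losses and changes of topology are included in the error-free case.

\subsection{PIR Scheme and PIR Rate}

A PIR scheme chooses $\beta$, $L$ and $T$, and has three stages.
\begin{itemize}
\item Query stage: The user computes $Q_1,\dots,Q_n$ from the index $f$ and private randomness $\Omega$. Server $j$ receives $Q_j$. For every set $S$ of $t$ servers, the distribution of $Q_S$ must not depend on $f$.
\item Response stage: Server $j$ computes $R_j=(R_j^{(1)},\dots,R_j^{(T)})$ as an arbitrary function of $Q_j$, $Y_j$ and randomness $\Xi$ shared by the servers. The files, $\Omega$ and $\Xi$ are independent.
\item Retrieval stage: The user estimates $X^f$ from $f$, $\Omega$ and the $T$ received matrices.
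\end{itemize}
An outcome of the files, $\Omega$, $\Xi$ and the transfer matrices is \emph{good} if the estimate is correct for all admissible $B^{(i)}$ and $E^{(i)}$. The error probability $P_e$ is the maximum over $f$ of the probability that the outcome is not good.

\begin{definition}
The \emph{PIR rate} is $s\beta k/(TL)$. The \emph{capacity} $\Cpir$ is the supremum of the limiting rates of sequences of schemes with $\beta\to\infty$ and $P_e\to0$.
\end{definition}

The rate counts retrieved packets per shot. Dividing it by $c$ gives the usual ratio of file size to download.

\subsection{The Cut Function}

For $J\subseteq[n]$ and $u\in\{0,\dots,n\}$, put
\[
r(J)=\mathbb E\,(\rk A_J-\Delta)^+,\qquad \varphi(u)=\min_{|J|=n-u}r(J).
\]
The function $\varphi$ is non-increasing, and $\varphi(n)=0$. Its lower convex envelope $\env$ satisfies
\[
\env(\sigma)=\max\{\ell(\sigma):\ \ell\text{ affine},\ \ell(u)\le\varphi(u)\text{ for }u=0,\dots,n\}.
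\]
We call a maximizer $\ell$ a \emph{supporting line}. It meets $\varphi$ at integers $u_1\le\sigma\le u_2$, which may coincide.

\begin{example}\label{ex:six}
Let $n=6$, $k=t=2$ and $\Delta=0$. Servers $1$ and $2$ have direct unit links to the user, and the other four share one relay with a unit link. As $q\to\infty$, the values $\varphi(0),\dots,\varphi(6)$ tend to $3,2,1,1,1,1,0$. The envelope has corners $(0,3)$, $(2,1)$ and $(6,0)$. Thus $\varphi(\sigma)\to1$, whereas $\env(\sigma)\to3/4$.
\end{example}

\section{A PIR Scheme over a Shared Network}\label{sec:scheme}

Assume RS storage and $\env(\sigma)>0$. A supporting line satisfies $\ell(n)\le0<\ell(\sigma)$, so it can be written as
\[
\ell(u)=\lambda(\sigma+b-u),\qquad \lambda>0,\quad 0<b\le n-\sigma,\quad \lambda b=\env(\sigma).
\]
Our queries are a variant of those of \cite{tgkfh}. They make the answers of different servers redundant, and each server then applies a random linear map, as for correlated sources in \cite{ho}.

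Fix $\zeta\in(0,1)$ and a payload length $L_0$. Put
\[
N=\lfloor(1-\zeta)\lambda TL_0/s\rfloor,\qquad \beta=\lfloor Nb/k\rfloor,\qquad M=\beta k .
\]
Write $M=b_1+\dots+b_N$ with nonnegative integers that differ from each other by at most one. Then $b_a\le\lceil b\rceil\le n-\sigma$. Let $M_a=b_1+\dots+b_a$. If $p_1,\dots,p_\beta$ are the stripes of $X^f$, we identify this file with
\[
P(z)=\sum_{\delta=1}^{\beta}z^{(\delta-1)k}p_\delta(z)=\sum_{\nu=0}^{M-1}P_\nu z^\nu .
\]

\textbf{Query:} There are $N$ sub-queries, all sent at once. In sub-query $a$, the user draws an independent uniform polynomial of degree less than $t$ for each stripe of each file. For stripe $\delta$ of file $f$, the user adds the monomial $z^{e}$ with $e=\sigma-M+M_a+(\delta-1)k$, provided that $e\ge0$. Server $j$ receives the values of all these polynomials at $\alpha_j$.

\textbf{Server response:} For each sub-query, the server multiplies each value by its symbol of the corresponding stripe and adds the products. The result is $F_a(\alpha_j)$, where
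\begin{equation}\label{eq:resp}
F_a(z)=g_a(z)+z^\sigma\sum_{\nu=0}^{M_a-1}P_{M-M_a+\nu}\,z^\nu,\qquad \deg g_a<\sigma .
\end{equation}
To see this, note that the random polynomials contribute degree at most $k+t-2$. The monomials contribute $z^{\sigma-M+M_a}P(z)$, apart from the terms with $e<0$, whose degrees are also less than $\sigma$. Let $y_j=(F_a(\alpha_j))_{a\le N}$. Let $\mathcal R$ be the linear space of all $y=(y_1,\dots,y_n)$ given by \eqref{eq:resp} for arbitrary $P$ and $g_1,\dots,g_N$.

\textbf{Response transmission:} The scheme fixes $\Fq$-linear maps $G_j^{(i)}:\Fqs^N\to\Fq^{\rho\times L_0}$. Let $G^{(i)}(y)$ be the matrix obtained by stacking the $G_j^{(i)}(y_j)$. In shot $i$, server $j$ sends its own $\rho$ rows of the lifted matrix $(I_{n\rho}\,|\,G^{(i)}(y))$, cf.~\cite{skk}. Thus $L=L_0+n\rho$.

\textbf{Information retrieval:} The user looks for $y'\in\mathcal R$ such that, in each shot, the received matrix is within rank distance $\epsilon$ of $A'(I\,|\,G^{(i)}(y'))$ for some matrix $A'$. If $y'$ is unique, the user computes $P$ from it.

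\begin{theorem}\label{th:ach}
For RS storage, every random linear network, and all $m,\epsilon,\tau$, we have $\Cpir\ge\env(\sigma)$.
\end{theorem}

\begin{proof}
\emph{Decodability.} Let $|J|=n-u$. We count the tuples $(P,g_1,\dots,g_N)$ for which $y$ vanishes outside $J$. Once $F_1,\dots,F_{a-1}$ are chosen, the coefficients of $F_a$ of degree at least $\sigma+b_a$ are fixed. Hence at most $q^{s(\sigma+b_a-u)^+}$ choices of $F_a$ vanish at $u$ given points. For $u=n$ this shows that $y$ determines $P$.

The integers $\sigma+b_a-u$ are all nonnegative or all nonpositive. Therefore
\begin{equation}\label{eq:count}
\log_q|\{y\in\mathcal R:\operatorname{supp}y\subseteq J\}|\le sN(\sigma+b-u)^+\le(1-\zeta)TL_0\,r(J).
\end{equation}

The true $y$ passes the user's test with $A'=BA$. Suppose $y'$ passes as well. Then in each shot
\[
\rk\big(BA(I\,|\,G(y))-A'(I\,|\,G(y'))\big)\le2\epsilon .
\]
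Multiplying on the right by $\binom{-G(y')}{I}$ gives $\rk BA\,G(y-y')\le2\epsilon$, and so $\rk A\,G(y-y')\le\Delta$. Call a nonzero $w\in\mathcal R$ \emph{bad} if $\rk A^{(i)}G^{(i)}(w)\le\Delta$ for all $i$. The outcome is good whenever no bad vector exists.

Choose the maps $G_j^{(i)}$ independently and uniformly, and condition on the transfer matrices. Let $w$ have support $J$. The columns of the matrices $A^{(i)}G^{(i)}(w)$ are independent, and those of shot $i$ are uniform in the column space of $A_J^{(i)}$. This space has at most $q^{c\Delta}$ subspaces of dimension $\Delta$. So $w$ is bad with probability at most
\[
\prod_{i=1}^T q^{\,c\Delta-L_0(\rk A^{(i)}_J-\Delta)^+}.
\]
By \eqref{eq:count}, only sets with $r(J)>0$ occur as supports. By the law of large numbers, with probability tending to one as $T\to\infty$, all these sets satisfy $\sum_i(\rk A_J^{(i)}-\Delta)^+\ge(1-\zeta/2)Tr(J)$. The expected number of bad vectors is then at most
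\[
\sum_{J:\,r(J)>0}q^{\,T(c\Delta-\zeta L_0r(J)/2)} .
\]
For large fixed $L_0$ this tends to zero. Hence some choice of the maps gives $P_e\to0$. The rate tends to $(1-\zeta)\lambda bL_0/(L_0+n\rho)$. Now let $L_0\to\infty$ and then $\zeta\to0$.

\emph{Privacy.} The values of a uniform polynomial of degree less than $t$ at $t$ distinct points are uniform. So any $t$ queries are jointly uniform, whatever $f$ is.
\end{proof}

\section{The Entropy of Random Linear Combinations}

\subsection{A Kakeya Inequality}

We first show that adding a random multiple of $V$ to $U$ cannot remove much entropy, however $U$ and $V$ depend on each other. Green and Ruzsa \cite{gr} proved such an inequality over prime fields, with a maximum over the multipliers. We need the average, over any finite field, and we include a proof. Its ingredients are known: the method of multiplicities \cite{dkss}, random translations (cf.~\cite{eot}), and tensor powers (cf.~\cite{gr}).

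\begin{lemma}\label{lem:set}
Let $1\le w\le q$ and let $\mathcal U,\mathcal B\subseteq\Fq^D$ be nonempty. Suppose that for each $u\in\mathcal U$ there is $v\in\Fq^D$ such that $u+hv\in\mathcal B$ for at least $w$ values $h\in\Fq$. Then
\[
|\mathcal U|\le(1+D\ln q)\,(1+q/w)^D\,|\mathcal B| .
\]
\end{lemma}

\begin{proof}
First let $\mathcal U=\Fq^D$. We claim that $|\mathcal B|\ge q^D(1+q/w)^{-D}$. Suppose not. For an integer $e$, put $d=eq-1$ and $M=e+\lceil eq/w\rceil$. As $e\to\infty$,
\[
\binom{d+D}{D}\Big/\binom{M+D-1}{D}\longrightarrow q^D(1+q/w)^{-D}.
\]
So for large $e$, Proposition~\ref{prop:mult} gives a nonzero $P$ of degree at most $d$ with multiplicity at least $M$ on $\mathcal B$.

Let $P'$ be a derivative of $P$ of order less than $e$, and let $u,v$ be as in the hypothesis. The polynomial $P'(u+zv)$ has degree at most $d$ and at least $w(M-e)\ge eq$ zeros, counted with multiplicity. It is therefore zero, and $P'(u)=0$. Thus $P$ has multiplicity at least $e$ everywhere. This forces $eq\le d$, a contradiction.

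For general $\mathcal U$, take $K=\lfloor q^D|\mathcal U|^{-1}D\ln q\rfloor+1$ independent uniform translates of $\mathcal U$. The expected number of uncovered points is at most $q^D\exp(-K|\mathcal U|q^{-D})<1$. So some $K$ translates cover $\Fq^D$. The claim applies to the union of the same translates of $\mathcal B$ and gives $K|\mathcal B|\ge q^D(1+q/w)^{-D}$. Since $K\le q^D|\mathcal U|^{-1}(1+D\ln q)$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:ent}
For any jointly distributed $U,V\in\Fq^D$,
\[
\frac1{q-1}\sum_{h\ne0}H(U+hV)\ \ge\ H(U)-\frac{2D}{\log_2q}.
\]
\end{lemma}

\begin{proof}
By continuity we may assume that all probabilities are rational. Let $N$ be a multiple of their common denominator. Let $\mathcal U\subseteq(\Fq^D)^N$ be the set of sequences whose empirical distribution is that of $U$, and define $\mathcal B_h$ likewise for $U+hV$. Then $|\mathcal U|=q^{NH(U)-o(N)}$ and $|\mathcal B_h|\le q^{NH(U+hV)}$. Each $u\in\mathcal U$ has a partner $v$ such that $(u,v)$ has the empirical distribution of $(U,V)$. For this partner, $u+hv\in\mathcal B_h$ for all $h$.

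Order the numbers $H(U+hV)$, $h\neq0$, as $H_1\le\dots\le H_{q-1}$. Apply Lemma~\ref{lem:set}, in dimension $DN$, to the union of the first $w$ sets $\mathcal B_h$. Taking logarithms, dividing by $N$ and letting $N\to\infty$ gives
\[
H(U)\le H_w+D\log_q(1+q/w).
\]
Now average over $w$ and use $\prod_{w=1}^{q-1}(1+q/w)=\binom{2q-1}{q-1}\le4^{q-1}$.
\end{proof}

\subsection{Random Combinations of Secret Shares}

Suppose that any $\theta$ out of $\nu$ shares reveal nothing about a secret. If the shares are downloaded separately, at most a fraction $1-\theta/\nu$ of the download is information about the secret \cite{hlkb}. The next theorem extends this bound to a random linear combination of the shares. A sum has no coordinates over which to average, so the proof instead follows Euclid's algorithm on the pair $(\theta,\nu-\theta)$.

\begin{theorem}\label{th:mix}
Let $W$, $G$ and $S_j\in\Fq^D$, $j\in J$, be jointly distributed, with $|J|=\nu\ge1$. Let $\theta\in\{0,\dots,\nu\}$, and assume that $I(W;S_K\mid G)\le\eta$ whenever $|K|\le\theta$. Let $h=(h_j)_{j\in J}$ be uniform in $(\Fq^*)^J$ and independent of these variables. Then
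\[
I\Big(W;\sum_{j\in J}h_jS_j\,\Big|\,G,h\Big)\le\Big(1-\frac\theta\nu\Big)H\Big(\sum_{j\in J}h_jS_j\,\Big|\,G,h\Big)+\nu\Big(\eta+\frac{2D}{\log_2q}\Big).
\]
\end{theorem}

\begin{proof}
Write $Z(K)=\sum_{j\in K}h_jS_j$, $\kappa=2D/\log_2q$, $\delta=\eta+\kappa$ and $b=\nu-\theta$. Put
\[
\mathcal I=I(W;Z(J)\mid G,h),\qquad \Gamma=H(Z(J)\mid W,G,h).
\]
Since $H(Z(J)\mid G,h)=\mathcal I+\Gamma$, the assertion is equivalent to
\begin{equation}\label{eq:goal}
\theta\,\mathcal I\le b\,\Gamma+\nu^2\delta .
\end{equation}

Let $K\subseteq J$ and $a\ne0$. Multiplying $h_j$ by $a$ for all $j\notin K$ preserves the distribution of $h$. Hence $H(Z(K)+aZ(J\setminus K)\mid W,G,h)=\Gamma$. Lemma~\ref{lem:ent}, applied for each value of $(W,G,h)$, gives
\begin{equation}\label{eq:a}
H(Z(K)\mid W,G,h)\le\Gamma+\kappa\qquad\text{for all }K\subseteq J.
\end{equation}
Together with the hypothesis, this yields
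\begin{equation}\label{eq:b}
H(Z(K)\mid G,h)\le\Gamma+\delta\qquad\text{if }|K|\le\theta .
\end{equation}

We use induction on $\nu$. If $\theta=0$, then \eqref{eq:goal} is trivial. If $b=0$, it follows from $\mathcal I\le\eta$. Otherwise, split $J$ into $K$ and $K'$ with $|K|=\theta$ and $|K'|=b$.

\emph{Case $b\le\theta$.} Let $G'=(G,S_{K'})$. Since $|K'|\le\theta$,
\[
\mathcal I\le I(W;S_{K'},Z(K)\mid G,h)\le\eta+I(W;Z(K)\mid G',h).
\]
By the chain rule, the $\theta$ shares indexed by $K$ satisfy the hypothesis with $G'$ in place of $G$, with threshold $\theta-b$, and with the same $\eta$. The induction hypothesis and \eqref{eq:b} give
\[
\theta\,I(W;Z(K)\mid G',h)\le b\,H(Z(K)\mid G',h)+\theta^2\delta\le b(\Gamma+\delta)+\theta^2\delta .
\]
Thus $\theta\mathcal I\le b\Gamma+(\nu+\theta^2)\delta$. This implies \eqref{eq:goal}, because $\theta\le\nu-1$.

\emph{Case $b>\theta$.} By \eqref{eq:b},
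\[
\mathcal I\le I(W;Z(K'),Z(K)\mid G,h)\le I(W;Z(K')\mid G,h)+\Gamma+\delta .
\]
The $b$ shares indexed by $K'$ satisfy the hypothesis with threshold $\theta$. The induction hypothesis in the form \eqref{eq:goal}, together with \eqref{eq:a}, gives
\[
\theta\,I(W;Z(K')\mid G,h)\le(b-\theta)(\Gamma+\delta)+b^2\delta .
\]
Thus $\theta\mathcal I\le b\Gamma+(b+b^2)\delta$. This implies \eqref{eq:goal}, because $b\le\nu-1$.
\end{proof}

\section{An Upper Bound on the PIR Rate}

In this section the storage code is any linear MDS code. We take $f$ uniform in $[m]$ and put $G=(f,\Omega,\Xi)$. The first step is to show that the responses are approximately shares of $X^f$ with threshold $\sigma$.

\begin{lemma}\label{lem:priv}
In every PIR scheme, every set $S$ of at most $\sigma$ servers satisfies
\[
I(X^f;R_S\mid G)\le\eta:=kt\rho\,TL/m .
\]
\end{lemma}

\begin{proof}
We may assume that $S=K\cup K'$ with $|K|=k$ and $|K'|=t-1$, the union being disjoint. By the MDS property, the variables $Y_j^i$ with $j\in K$ and $i\in[m]$ are independent, and $X^i$ is equivalent to $(Y_j^i)_{j\in K}$. Put $S(j)=K'\cup\{j\}$. When file $i$ is requested,
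\begin{align*}
I(X^i;R_S\mid\Omega,\Xi)&\le\sum_{j\in K}I(Y_j^i;R_S\mid Y_{K\setminus j},\Omega,\Xi)\\
&=\sum_{j\in K}I(Y_j^i;R_{S(j)}\mid Y_{K\setminus j},Q_{S(j)},\Xi).
\end{align*}
The inequality uses the chain rule and the independence of $Y_j^i$ from $(Y_{K\setminus j},\Omega,\Xi)$. The equality holds because $R_{K\setminus j}$ is determined by the conditioning, while $R_{S(j)}$ depends on $\Omega$ only through $Q_{S(j)}$.

Since $|S(j)|=t$, the joint distribution of the files, $\Xi$, $Q_{S(j)}$ and $R_{S(j)}$ does not depend on the request. So the last terms can be evaluated in one common distribution for all $i$. The variables $Y_j^1,\dots,Y_j^m$ are independent given the conditioning. Hence
\[
\sum_{i=1}^mI(Y_j^i;R_{S(j)}\mid Y_{K\setminus j},Q_{S(j)},\Xi)\le I(Y_j;R_{S(j)}\mid Y_{K\setminus j},Q_{S(j)},\Xi)\le t\rho TL .
\]
Sum over $j\in K$ and divide by $m$.
\end{proof}

From now on, let
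\[
\gamma=\frac{(n+1)kt\rho}{m}+\frac{2nc}{\log_2q}.
\]

\begin{theorem}\label{th:conv}
Consider any random linear network, any $\epsilon,\tau$, and any linear MDS storage code. Let $J_2\subseteq J_1\subseteq[n]$ and $\alpha\in[0,1]$ satisfy $\alpha|J_1|+(1-\alpha)|J_2|=n-\sigma$. Then
\[
\Cpir\le\alpha\,r(J_1)+(1-\alpha)\,r(J_2)+\gamma .
\]
\end{theorem}

\begin{proof}
Let $\mathbf A=(A^{(i)})_{i\le T}$, and let $h$ be uniform in $(\Fq^*)^n$ and independent of everything else. By Definition~\ref{def:rln}, we may assume that the network applies the blocks $h_jA_j^{(i)}$. The factors $h_j$ do not affect any column space.

\emph{Removing the errors.} In a given shot, let $U_2\subseteq U_1$ be the column spaces of $A_{J_2}$ and $A_{J_1}$. As a function of these spaces, choose $V\subseteq U_1$ of dimension $\min(\Delta,\dim U_1)$ that either contains $U_2$ or is contained in it. Then
\begin{equation}\label{eq:dims}
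\dim U_1/V=(\rk A_{J_1}-\Delta)^+,\qquad \dim(U_2+V)/V=(\rk A_{J_2}-\Delta)^+ .
\end{equation}
Let $Z$ be the list, over all shots, of the matrices $\sum_{j}h_jA_jR_j$ with their columns reduced modulo $V$.

Take two good outcomes with the same value of $(G,\mathbf A,h,Z)$. In each shot, the columns of the difference of their two matrices $\sum_jh_jA_jR_j$ lie in $V$. Choose $B$ whose kernel is a subspace of $V$ of dimension $\min(\tau,\dim V)$. After multiplication by $B$ the difference has rank at most $2\epsilon$, so it is a difference of two matrices of rank at most $\epsilon$. Admissible errors can therefore give the user the same observations in both outcomes. As both are good, they have the same $X^f$. Fano's inequality now gives
\begin{equation}\label{eq:fano}
(1-P_e)s\beta k-1\le I(X^f;Z\mid G,\mathbf A,h).
\end{equation}

\emph{Removing the servers outside $J_1\setminus J_2$.} Let $G'=(G,R_{[n]\setminus J_1})$. Define $Z'$ like $Z$, but summing only over $j\in J_1$. Let $Z''$ be the further reduction of $Z'$ modulo $U_2+V$ in each shot. At most $\sigma$ servers lie outside $J_1$, so Lemma~\ref{lem:priv} applies to them. Also, $H(Z'\mid Z'',\mathbf A)\le TL\,r(J_2)$ by \eqref{eq:dims}. Hence
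\begin{equation}\label{eq:peel}
I(X^f;Z\mid G,\mathbf A,h)\le\eta+TL\,r(J_2)+I(X^f;Z''\mid G',\mathbf A,h).
\end{equation}
If $J_1=J_2$, then $Z''=0$ and the theorem follows.

\emph{The remaining servers.} Otherwise let $J=J_1\setminus J_2$, and fix $\mathbf A$. Then $Z''=\sum_{j\in J}h_jS_j$, where $S_j$ is the list of the matrices $A_j^{(i)}R_j^{(i)}$ reduced modulo $U_2+V$. All $S_j$ lie in a common space of dimension $D(\mathbf A)$, and \eqref{eq:dims} gives
\[
\mathbb E\,D(\mathbf A)=TL\,(r(J_1)-r(J_2))\le c\,TL .
\]
Put $\theta=\sigma-(n-|J_1|)$. Then $0\le\theta\le|J|$ and $1-\theta/|J|=\alpha$. For $K\subseteq J$ with $|K|\le\theta$, Lemma~\ref{lem:priv} gives
\[
I(X^f;S_K\mid G')\le I(X^f;R_{K\cup([n]\setminus J_1)}\mid G)\le\eta .
\]
We apply Theorem~\ref{th:mix}, bound the entropy of $Z''$ by $D(\mathbf A)$, and average over $\mathbf A$:
\[
I(X^f;Z''\mid G',\mathbf A,h)\le\alpha\,TL\,(r(J_1)-r(J_2))+n\eta+\frac{2nc\,TL}{\log_2q}.
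\]
Insert this into \eqref{eq:peel} and \eqref{eq:fano}, divide by $TL$, and let $\beta\to\infty$ and $P_e\to0$.
\end{proof}

\begin{remark}
Suppose the responses are $\Fq$-linear in the files for each value of $G$. Then $2/\log_2q$ can be replaced by $1/(q-1)$ in $\gamma$. Indeed, Lemma~\ref{lem:ent} is then applied only to affine functions of a uniform vector, whose entropies are ranks. An $e\times e$ minor of a matrix pencil $U+hV$ that is nonzero at $h=0$ has degree at most $e$ in $h$, and it vanishes to order at least $e-\rk(U+hV)$ at each $h$. Taking $e=\rk U$ shows that the losses of rank sum to at most $D$.
\end{remark}

\section{PIR Capacity over an Error-Free Network}

\subsection{Random Coefficients}

\begin{theorem}\label{th:main}
For RS storage and every error-free random linear network,
\[
\env(k+t-1)\ \le\ \Cpir\ \le\ \env(k+t-1)+\frac{(n+1)kt\rho}{m}+\frac{2nc}{\log_2q}.
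\]
The upper bound holds for every linear MDS storage code.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{th:ach}. Let $\ell$ be a supporting line, and put $\psi(J)=r(J)-\ell(n-|J|)\ge0$. Since $\Delta=0$, the function $r(J)=\mathbb E\rk A_J$ is submodular, and hence so is $\psi$. Its zeros are therefore closed under union and intersection.

There are zeros of sizes $n-u_1\ge n-\sigma$ and $n-u_2\le n-\sigma$. Let $J_1$ be their union and $J_2$ their intersection. Choose $\alpha$ as in Theorem~\ref{th:conv}. Because $\ell$ is affine,
\[
\alpha\,r(J_1)+(1-\alpha)\,r(J_2)=\ell(\sigma)=\env(\sigma).\qedhere
\]
\end{proof}

Now fix an acyclic graph with unit-capacity edges. Let $r_\infty(J)$ be the largest number of edge-disjoint paths from the servers in $J$ to the user, with at most $\rho$ paths starting at each server. Define $\varphi_\infty$ and $\env_\infty$ from $r_\infty$ as before.

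\begin{corollary}\label{cor:route}
For RS storage and error-free RLNC on a fixed acyclic graph, $\Cpir\to\env_\infty(\sigma)$ as $m,q\to\infty$. The same rate is achievable when the relays only route packets.
\end{corollary}

\begin{proof}
We have $\rk A_J\le r_\infty(J)$, with equality with probability tending to one as $q\to\infty$ \cite{ho}. So the first claim follows from Theorem~\ref{th:main}.

For the second, assume $\env_\infty(\sigma)>0$ and let $-\lambda$ be the slope of a supporting line. Give each server a supply of $\lambda$. By the max-flow min-cut theorem, one can route amounts $x_j\le\lambda$ with
\[
\sum_jx_j=\min_J\big(r_\infty(J)+\lambda(n-|J|)\big)\ge\env_\infty(\sigma)+\lambda\sigma .
\]
On any $\nu>\sigma$ servers, the scheme of \cite{fghk} retrieves $\nu-\sigma$ symbols per symbol sent by each server. Run it, on separate stripes, on the level sets $\{j:x_j>z\}$. The total rate is
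\[
\int_0^\lambda\big(|\{j:x_j>z\}|-\sigma\big)^+dz\ge\sum_jx_j-\lambda\sigma\ge\env_\infty(\sigma).\qedhere
\]
\end{proof}

For instance, the limiting capacity in Example~\ref{ex:six} is $3/4$. The next example shows that Definition~\ref{def:rln} cannot be replaced by the assumption that the coefficients are hard to predict.

\begin{example}\label{ex:sub}
Let $n=2$, $k=t=\rho=c=1$ and $\Delta=0$. Take a prime $p\equiv1\pmod 6$, a primitive element $g$ of $\F_p$, and $\Fq=\F_p(\omega)$ with $\omega^3=g$, so that $q=p^3$. Let $A=(\omega^2-v,\ \omega-v)$ with $v$ uniform in $\F_p$. The ratio of the two coefficients is uniform on $q^{1/3}$ values, and $\env(1)=1/2$.

View the files as strings over $\F_p$. The user sends a uniform vector $u\in\F_p^m$ to server $1$, and $u$ plus the $f$th unit vector to server $2$. The servers form the corresponding combinations of the files. In two given positions, they obtain $(z_1,z_2)$ and $(z_1+x_1,z_2+x_2)$, where $x_1,x_2$ are symbols of $X^f$. They send $z_1+\omega z_2$ and $-(z_1+x_1)-\omega^2(z_2+x_2)$, respectively. The user learns $v$ from a header and receives
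\[
(\omega^2-\omega)(z_1+vz_2)-(\omega-v)x_1-(g-v\omega^2)x_2 .
\]
In the basis $1,\omega,\omega^2$, the three coefficients have determinant $v^2-g$. This is nonzero because $g$ is not a square. So the user recovers $x_1$ and $x_2$, and the rate tends to $2/3$ for long packets, for all $m$ and arbitrarily large $q$.
\end{example}

\subsection{Comparison with Known Coefficients}

If the transfer matrix is fixed and known in advance, the convex envelope need not appear. The following extends the additive channel example of \cite{noisy}.

\begin{proposition}\label{prop:known}
Let the user receive $\sum_jA_jR_j$ for a fixed known matrix $A$. For every linear MDS storage code, the capacity is at most $\varphi(\sigma)+kt\rho/m$. The rate $\varphi(\sigma)$ is achievable if $k=1$. It is also achievable for RS storage if $n=k+t$, $\rho=c=1$ and all $A_j\ne0$.
\end{proposition}

\begin{proof}
The upper bound is \eqref{eq:fano} and \eqref{eq:peel} with $J_1=J_2$, a case that does not need the factors $h_j$.

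Let $k=1$, and regard packets as vectors over a large extension of $\Fq$. Over this field there is a matrix $\Pi$ with $\varphi(t)$ rows such that $\Pi A_J$ has full row rank whenever $|J|=n-t$. Let each file consist of $\varphi(t)$ packets, stack all packets in a matrix $X$, and let $E^f$ select those of file $f$. The user draws $(Q_j)$ uniformly among the solutions of $\Pi\sum_jA_jQ_j=E^f$. Server $j$ sends $Q_jX$, and the user applies $\Pi$ to obtain $E^fX$. All values of any $t$ queries extend to equally many solutions, so these queries are uniform.

In the last case, $\varphi(\sigma)=1$. Use the queries of Section~\ref{sec:scheme} with all $b_a=1$. Apart from terms known from earlier sub-queries, $F_a$ has degree at most $\sigma=n-1$, and its coefficient of $z^\sigma$ is the next file symbol. By interpolation, the user needs only one fixed combination $\sum_jv_jF_a(\alpha_j)$. Server $j$ sends $v_jA_j^{-1}F_a(\alpha_j)$.
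\end{proof}

\begin{remark}
The line through $(0,\varphi(\sigma))$ and $(\sigma+1,0)$ never exceeds $\varphi$. Hence $\env(\sigma)\ge\varphi(\sigma)/(k+t)$, and random coefficients lose at most a factor $k+t$ against the cut-set bound. This loss occurs for $k+t$ servers behind one unit link. There the limiting capacity is $1$ with known coefficients and $1/(k+t)$ with random ones.
\end{remark}

\section{PIR Capacity over a Network with Errors}

For $\Delta>0$ the function $r$ need not be submodular, and the sets that determine the envelope need not be nested. They can be chosen nested if the network is \emph{symmetric}, meaning that $r(J)$ depends only on $|J|$.

\begin{theorem}\label{th:err}
Consider RS storage and a symmetric random linear network with up to $\epsilon$ errors and $\tau$ erasures per shot on the downlink. Then
\[
\env(\sigma)\le\Cpir\le\env(\sigma)+\gamma .
\]
The upper bound holds for every linear MDS storage code.
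\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{th:ach}. Let a supporting line $\ell$ meet $\varphi$ at $u_1\le\sigma\le u_2$. By symmetry, $J_1=[n-u_1]$ and $J_2=[n-u_2]$ satisfy $r(J_1)=\ell(u_1)$ and $r(J_2)=\ell(u_2)$. Theorem~\ref{th:conv} gives $\Cpir\le\ell(\sigma)+\gamma$.
\end{proof}

\begin{example}
Let each server send one packet per shot, and let the user receive $c\le n$ independent uniform combinations of them. Assume $\Delta<c$ and $\sigma+\Delta<n$. As $q\to\infty$, $\varphi(u)$ tends to $(\min(c,n-u)-\Delta)^+$. This function is concave on $[0,n-\Delta]$ and zero afterwards, so its envelope on that interval is the chord. Therefore
\[
\lim_{m,q\to\infty}\Cpir=(c-2\epsilon-\tau)\Big(1-\frac{k+t-1}{n-2\epsilon-\tau}\Big).
\]
For $c=n$ this is $n-k-t+1-2\epsilon-\tau$, the number of symbols per round retrieved in \cite{tgkfh} and, for $\rho=1$, in \cite{twh}.
\end{example}

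\section{Conclusion}

We have studied one-round PIR from coded and colluding servers whose responses are mixed by a random linear network. For RS storage, many files and a large field, the capacity of every error-free network is the convex envelope of its cut function at $k+t-1$. The same holds for symmetric networks with worst-case downlink errors and erasures. The scheme is linear, and the Kakeya inequality shows that nonlinear responses cannot improve on it in the limit.

Our bounds do not give the exact capacity for a fixed field or a fixed number of files. In particular, we do not know whether the term of order $1/\log q$ is needed for nonlinear schemes. For asymmetric networks with errors, Theorems~\ref{th:ach} and~\ref{th:conv} need not agree, and the capacity is left open.

\begin{thebibliography}{99}
\bibitem{chor} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol. 45, 1998.
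\bibitem{sj1} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{sj2} H. Sun and S. A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{bu} K. Banawan and S. Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{fghk} R. Freij-Hollanti, O. W. Gnilke, C. Hollanti, and D. A. Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 1, 2017.
\bibitem{tgkfh} R. Tajeddine, O. W. Gnilke, D. Karpuk, R. Freij-Hollanti, and C. Hollanti, ``Private information retrieval from coded storage systems with colluding, Byzantine, and unresponsive servers,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
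\bibitem{hflh} L. Holzbaur, R. Freij-Hollanti, J. Li, and C. Hollanti, ``Towards the capacity of private information retrieval from coded and colluding servers,'' arXiv:1903.12552.
\bibitem{sz} R. Sun and Y. Zhang, ``The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers,'' arXiv:2610.37412.
\bibitem{twh} R. Tajeddine, A. Wachter-Zeh, and C. Hollanti, ``Private information retrieval over random linear networks,'' arXiv:1810.08941.
\bibitem{ho} T. Ho, M. M\'edard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{kk} R. K\"otter and F. R. Kschischang, ``Coding for errors and erasures in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{mp} U. Mart\'inez-Pe\~nas, ``Private information retrieval from locally repairable databases with colluding servers,'' arXiv:1901.02938.
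\bibitem{noisy} K. Banawan and S. Ulukus, ``Noisy private information retrieval: On separability of channel coding and information retrieval,'' arXiv:1807.05997.
\bibitem{sc} O. Shmuel and A. Cohen, ``Private information retrieval over Gaussian MAC,'' arXiv:2001.03753.
\bibitem{ec} O. Elimelech and A. Cohen, ``On PIR and SPIR over Gaussian MAC,'' arXiv:2401.15912.
\bibitem{dvir} Z. Dvir, ``On the size of Kakeya sets in finite fields,'' \emph{J. Amer. Math. Soc.}, vol. 22, 2009.
\bibitem{dkss} Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, ``Extensions to the method of multiplicities, with applications to Kakeya sets and mergers,'' \emph{SIAM J. Comput.}, vol. 42, 2013.
\bibitem{dw} Z. Dvir and A. Wigderson, ``Kakeya sets, new mergers, and old extractors,'' \emph{SIAM J. Comput.}, vol. 40, 2011.
\bibitem{dj} A. G. Davoodi and S. A. Jafar, ``Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
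\bibitem{skk} D. Silva, F. R. Kschischang, and R. K\"otter, ``A rank-metric approach to error control in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{gr} B. Green and I. Z. Ruzsa, ``On the arithmetic Kakeya conjecture of Katz and Tao,'' arXiv:1712.02108.
\bibitem{eot} J. S. Ellenberg, R. Oberlin, and T. Tao, ``The Kakeya set and maximal conjectures for algebraic varieties over finite fields,'' \emph{Mathematika}, vol. 56, 2010.
\bibitem{hlkb} W. Huang, M. Langberg, J. Kliewer, and J. Bruck, ``Communication efficient secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\end{thebibliography}
\end{document}
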